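# The Exact Complexity of Proving Unrealizability of CLIA SyGuS Problems over Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Cyphert, D'Antoni, and Reps showed that unrealizability is decidable for syntax-guided synthesis (SyGuS) over a finite set $E$ of examples, when the grammar uses addition, subtraction, comparisons, and conditionals (CLIA). We determine how far this result can be improved. Their bound of $|N|2^{|E|}$ fixed-point rounds can be replaced by $2|N_{\mathbb B}||E|$, where $N$ is the set of nonterminals and $N_{\mathbb B}$ the set of Boolean ones. The new bound is attained for all positive values of both parameters. We use it to decide the problem in polynomial space, for quantifier-free linear specifications. We then prove a matching lower bound: the problem is PSPACE-hard for one fixed grammar with one input variable, with input-output examples as the specification. Finally, adding a three-way branch on the sign of a term makes the problem EXPTIME-complete, and adding a maximum operator makes it undecidable with four examples.

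## 1 Introduction

A SyGuS problem asks for a term that belongs to a given regular tree grammar and satisfies a given specification [1]. It is *unrealizable* if there is no such term. One way to prove unrealizability is to exhibit finitely many examples that no term handles correctly [10].

Hu et al. [11] made this test effective for CLIA grammars. Their algorithm, SolveMutual, computes the exact set of output vectors of every nonterminal, alternating between the Boolean and the integer nonterminals. The number of examples enters their analysis exponentially in two places: they allow for $|N|2^{|E|}$ rounds, and each round solves up to $|N|2^{|E|}$ equations over semi-linear sets. The running times they report grow doubly exponentially with $|E|$. To our knowledge, neither that paper nor later work determines how much of this cost is necessary.

One might expect the problem to be at least EXPTIME-hard. Each example evaluates a term bottom-up, as a tree automaton does, and related problems of fitting one term to many examples are EXPTIME-complete [14, 15]. The problem turns out to lie in PSPACE. The reason is that a Boolean subterm passes only one bit per example to its context. Every function from one bit to one bit is constant, the identity, or negation, so linear algebra over $\mathbb F_2$ finds removable pieces in any deeply nested term.

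This paper makes four contributions.

**(1)** SolveMutual reaches its least fixed point by round $2|N_{\mathbb B}||E|$. For all $|N_{\mathbb B}|,|E|\ge1$, some instance needs exactly that many rounds (§4).

**(2)** Unrealizability of CLIA problems over examples is in PSPACE, and hence decidable in singly exponential time. This holds for quantifier-free linear specifications, with all numbers in binary (§5).

**(3)** There is a fixed CLIA grammar with one variable for which the problem is PSPACE-complete when the input is just a list of input-output pairs (§6). Thus, unless P = PSPACE, no exact method is polynomial in the size of the examples, however it preprocesses the grammar. Unless NP = PSPACE, the problem has no polynomial-time reduction to quantifier-free linear-arithmetic satisfiability.

**(4)** With a three-way branch the problem becomes EXPTIME-complete, and with max it becomes undecidable for four examples, although CLIA terms can express both operators (§7).

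Earlier work is discussed in §8.

## 2 Illustrative Examples

*Nested guards.* Take the examples $x=1,2,3$ and the grammar

$$B ::= 0<0 \;\mid\; 0<\mathrm{ite}(B,0,1) \;\mid\; 0<\mathrm{ite}(B,\,C-x,\,0),\qquad C::=1\mid C+C .$$

The second production complements the output vector of $B$. The third replaces a suffix of it by zeros. SolveMutual discovers the vectors of $B$ in this order:

| Round | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| New vectors | 000 | 111 | 100, 110 | 011, 001 | 010 | 101 |

With examples $1,\dots,d$, the last of the $2^d$ vectors appears in round $2d$. We show in §4 that no grammar with one Boolean nonterminal is slower.

*Sums of conditionals.* Consider the formula $\forall z_1\exists z_2.\,(z_1\vee z_2)\wedge(\neg z_1\vee\neg z_2)$. Let the examples $x=1$ and $x=2$ stand for its two clauses, and take the grammar

$$X_1::=\mathrm{ite}(1<x,0,X_2)+\mathrm{ite}(x<2,0,X_2),\qquad X_2::=\mathrm{ite}(1<x,0,1)\mid \mathrm{ite}(x<2,0,1).$$

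Each guard removes the clauses that one literal satisfies, and a clause that is never removed contributes 1. For the target output $(0,0)$, a sum therefore acts as a universal quantifier and a choice of production as an existential one. Here the formula is written into the grammar. In §6 the grammar is fixed, and the examples alone force a solution to follow the formula.

## 3 Background

The integer terms $t$ and Boolean terms $b$ of CLIA are, as in [11],

$$t::=c\mid x\mid t+t\mid t-t\mid \mathrm{ite}(b,t,t),\qquad b::=t<t\mid b\wedge b\mid\neg b,$$

where $c\in\mathbb Z$ and $x$ is an input variable. We identify truth values with 0 and 1.

A *CLIA grammar* has a finite set $N$ of nonterminals, each of integer or Boolean sort, and well-sorted productions $X\to\sigma(X_1,\dots,X_r)$ over these operators. A nested right-hand side abbreviates productions with fresh nonterminals. An expression such as $3x$ or $-x$ abbreviates a sum or difference.

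**Definition 3.1.** An *instance* consists of a grammar with start symbol $S$, examples $E=\langle i_1,\dots,i_d\rangle$ with $d\ge1$, and a quantifier-free linear formula $\psi$ relating an output to an input. Numbers are in binary. The instance is *realizable* if some term $e$ derivable from $S$ satisfies $\psi(e(i_j),i_j)$ for all $j$.

We write $\psi^E$ for this condition on the *output vector* $(e(i_1),\dots,e(i_d))$. A quantity is *exponential* if it is at most $2^{p(\text{instance size})}$ for a fixed polynomial $p$. PSPACE and EXPTIME are closed under complement, so our completeness results hold for both realizability and unrealizability.

**Definition 3.2.** The *Boolean depth* of a term is the largest number of Boolean nodes on a root-to-leaf path. $O(X)$ is the set of output vectors of terms derivable from $X$, and $O_k(X)$ is the subset produced by terms of Boolean depth at most $k$.

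*The algorithm SolveMutual* [11, §6.4]. The integer nonterminals start with empty sets. Round $k=0,1,\dots$ first computes the least solution for the Boolean nonterminals, holding the integer sets fixed. It then computes the least solution for the integer nonterminals, holding the new Boolean sets fixed.

By induction, the set for $X$ after round $k$ consists of the outputs of terms with at most $k$ comparisons on any path. It therefore contains $O_k(X)$, and it equals $O_k(X)$ if the grammar uses neither $\wedge$ nor $\neg$.

## 4 Bounding the Number of Rounds

In this section, we find the Boolean depth needed to produce every output vector of a grammar.

### 4.1 Removing Loops

A map on $\{0,1\}^d$ is *coordinatewise* if, for each $i$, its $i$-th output depends only on its $i$-th input.

**Lemma 4.1.** *Let $m=2d$, let $f_1,\dots,f_m,g_1,\dots,g_{m-1}$ be coordinatewise maps, and let $u\in\{0,1\}^d$. For $J\subseteq\{1,\dots,m\}$, let $\mathrm{out}(J)$ be the value of*

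$$(f_1\circ g_1\circ f_2\circ\cdots\circ g_{m-1}\circ f_m)(u)$$

*after each $f_j$ with $j\in J$ is replaced by the identity. Then $\mathrm{out}(J)=\mathrm{out}(\emptyset)$ for some nonempty $J$.*

*Proof.* Call coordinate $i$ *closed* if some factor other than $f_m$ is constant on it, and call the leftmost such factor the *anchor* of $i$. The other coordinates are *open*. If all coordinates are closed, take $J=\{m\}$.

Otherwise there are at most $d-1$ anchors. The set $I$ of indices $j$ for which $f_j$ is not an anchor then has at least $d+1$ elements, and it contains $m$. For $j\in I$, define $\delta_j\in\mathbb F_2^d$ as follows.

- For $j<m$, let $\delta_j(i)=1$ iff $f_j$ negates coordinate $i$, and either $i$ is open or $f_j$ is to the left of the anchor of $i$.
- Let $\delta_m(i)=1$ iff $i$ is open and $f_m(u)_i\ne u_i$.

Let $J\subseteq I$, so that no anchor is replaced. Modulo 2, a closed coordinate of $\mathrm{out}(J)$ is the constant of its anchor plus the number of remaining negations to the left of that anchor. An open coordinate is the corresponding entry of $f_m(u)$, or of $u$ if $m\in J$, plus the number of remaining negations among the other factors. Hence

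$$\mathrm{out}(J)=\mathrm{out}(\emptyset)+\sum_{j\in J}\delta_j\quad\text{in }\mathbb F_2^d .$$

Since $|I|>d$, some nonempty $J\subseteq I$ makes the sum vanish. ∎

**Lemma 4.2.** *For every nonterminal $X$, we have $O(X)=O_{2nd}(X)$, where $n=|N_{\mathbb B}|$.*

*Proof.* The case $n=0$ is trivial. Otherwise take a smallest derivation tree from $X$ with a given output vector. Suppose that one path contains Boolean nodes $y_0,\dots,y_{2nd}$, listed from the top. For $j=1,\dots,2d$, two of the $n+1$ nodes $y_{(j-1)n},\dots,y_{jn}$ carry the same nonterminal. Call the upper one $a_j$ and the lower one $b_j$.

Every operator acts on each example separately, so the context between two Boolean nodes computes a coordinatewise map. Let $f_j$ be the map of the context between $a_j$ and $b_j$. Let $g_j$ be the map of the possibly empty context between $b_j$ and $a_{j+1}$, and let $u$ be the output at $b_{2d}$.

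Take $J$ from Lemma 4.1, and delete the context between $a_j$ and $b_j$ for every $j\in J$. The result is a smaller derivation tree. The output at the position of $a_1$ is unchanged, and so is the output at the root. This contradicts minimality. ∎

### 4.2 A Matching Family of Grammars

For $n\ge1$, let $G_n$ be the grammar

$$\begin{aligned}B_1&::=0<0\;\mid\;0<\mathrm{ite}(B_n,0,1)\;\mid\;0<\mathrm{ite}(B_n,\,C-x,\,0),\\ B_{j+1}&::=0<\mathrm{ite}(B_j,1,0)\qquad(1\le j<n),\\ C&::=1\mid C+C.\end{aligned}$$

Expanding the right-hand sides adds only integer nonterminals, so $|N_{\mathbb B}|=n$.

**Lemma 4.3.** *For $G_n$ and the examples $1,\dots,d$, some vector of $O(B_n)$ is not in $O_{2nd-1}(B_n)$.*

*Proof.* A term derived from $B_n$ starts with the zero vector and applies a sequence of operations. Each is either complementation or, for some $c\ge1$, the operation $\mathrm{cut}_c$ that sets all coordinates $i\ge c$ to zero. A term with $j$ operations has Boolean depth $n(j+1)$.

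Let $\mathrm{alt}(b)$ be the number of adjacent unequal pairs in a bit string $b$. For $b\in\{0,1\}^d$, let $\varphi(b)=2\,\mathrm{alt}(b)+b_d$. Complementation changes $\varphi$ by one, and $\mathrm{cut}_c$ does nothing if $c>d$. If $c\le d$, then $b_1\cdots b_{c-1}0$ is a subsequence of $b_1\cdots b_d0$, so

$$\varphi(\mathrm{cut}_c(b))=2\,\mathrm{alt}(b_1\cdots b_{c-1}0)\le 2\,\mathrm{alt}(b)+2b_d\le\varphi(b)+1 .$$

The alternating vector that ends in 1 has $\varphi=2d-1$. It therefore needs at least $2d-1$ operations, and Boolean depth at least $2nd$. It is produced by applying $\mathrm{cut}_2,\dots,\mathrm{cut}_d$ in order, with a complementation at the start and another after each cut. ∎

Lemmas 4.2 and 4.3, with the description of the rounds in §3, give the exact bound.

**Theorem 4.4.** *SolveMutual has reached its least fixed point at the end of round $2|N_{\mathbb B}||E|$. For all $|N_{\mathbb B}|,|E|\ge1$, there is an instance with one input variable on which it does not reach it earlier.*

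## 5 Deciding Unrealizability in Polynomial Space

Lemma 4.2 limits the nesting of guards, but the integer computations between two guards can still be arbitrarily large. In this section, we show that computations of exponential size suffice and can be guessed in polynomial space.

We allow more general Boolean productions $B\to\theta(X_1,\dots,X_r)$, where $\theta$ is any quantifier-free linear formula in integer and Boolean arguments. This covers equality and disjunction, for example. The proof of Lemma 4.2 applies unchanged.

### 5.1 Replacing Conditionals by Masks

We use a signed version of the masking transformation of [11, §6.4], but never construct it in full. Write $\odot$ for the coordinatewise product. For $k\ge0$, the system $H_k$ has a *symbol* $X^w$ for each integer nonterminal $X$ and each $w\in\{0,1\}^d\cup\{0,-1\}^d$. Its rules are:

| Production | Rules of $H_k$ |
|---|---|
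| $X\to Y+Z$ | $X^w\to Y^w\,Z^w$ |
| $X\to Y-Z$ | $X^w\to Y^w\,Z^{-w}$ |
| $X\to\mathrm{ite}(B,Y,Z)$ | $X^w\to Y^{w\odot\beta}\,Z^{w\odot(\mathbf 1-\beta)}$, for each $\beta\in O_k(B)$ |
| $X\to$ a constant or variable with output vector $v$ | $X^w$ is a leaf carrying $w\odot v$ |

The *value* $\mathrm{val}(T)$ of an $H_k$-tree $T$ is the sum of the vectors at its leaves.

**Lemma 5.1.** *The values of $H_k$-trees with root $X^w$ are exactly the vectors $w\odot v$ with $v\in O_k(X)$.*

*Proof.* An integer term has Boolean depth at most $k$ iff all its outermost guards do. The output of a conditional whose arguments have outputs $\beta,v_1,v_2$ is $\beta\odot v_1+(\mathbf 1-\beta)\odot v_2$. The two inclusions follow by induction on the term and on the tree, respectively. ∎

There are at most $Q=2^{d+1}|N|$ symbols. However, the support of $w$ can only shrink along a path, so *a single path contains at most $q=2(d+1)|N|$ distinct symbols*. For use in §7, the arguments below allow nodes with up to three children.

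### 5.2 Bounding the Size of Integer Computations

A *pump at $A$* is a nonempty tree context whose root and hole both carry the symbol $A$. Its value is the sum of its leaf vectors. Inserting it at any occurrence of $A$ adds its value to the value of the tree.

Let $s_0=2Q(q+1)3^{q+1}$. For a tree $T$, let $\Pi(T)$ be the set of values of all pumps that have at most $s_0$ nodes and are at a symbol occurring in $T$.

**Lemma 5.2.** *For every $H_k$-tree $T$, there is an $H_k$-tree $T_0$ with the same root symbol and at most $s_0$ nodes such that $\mathrm{val}(T)-\mathrm{val}(T_0)$ is a nonnegative integer combination of $\Pi(T_0)$.*

*Proof.* We show that a tree with more than $s_0$ nodes contains a pump with at most $s_0$ nodes whose deletion preserves the set of symbols that occur. Repeated deletion then gives $T_0$.

Mark one occurrence of each symbol. Call a node *heavy* if its subtree contains a mark, and *light* otherwise. Measure height in nodes.

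If some light subtree has height greater than $q$, then some light subtree has height exactly $q+1$. That subtree has fewer than $3^{q+1}$ nodes and repeats a symbol along a path, which gives the pump. So assume that all light subtrees have height at most $q$, and hence fewer than $3^q$ nodes. A heavy node and the subtrees of its light children then have at most $3^{q+1}$ nodes in total.

Call a heavy node *plain* if it is unmarked and has exactly one heavy child. At most $2Q$ heavy nodes are not plain, since at most $Q$ are marked and fewer than $Q$ have several heavy children. If no path had $q+1$ consecutive plain nodes, there would be at most $2Q(q+1)$ heavy nodes, and at most $s_0$ nodes in all.

So there are $q+1$ consecutive plain nodes, and two of them carry the same symbol. The pump between those two contains no mark and has at most $q\,3^{q+1}$ nodes. ∎

A *test* is a condition on integer vectors of one of two kinds. It is either $\psi^E$, or the condition that a Boolean production returns a prescribed vector when its Boolean arguments are fixed.

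**Lemma 5.3.** *There is an exponential number $s$, computable in polynomial time and independent of $k$, with the following property. If a test is satisfied by vectors $v_i\in O_k(X_i)$, then it is satisfied by the values of $H_k$-trees with roots $X_i^{\mathbf 1}$ and at most $s$ nodes each.*

*Proof.* Let $M\ge1$ bound the absolute values of the constants and example inputs. By Lemmas 5.1 and 5.2,

$$v_i=\mathrm{val}(T_i)+\sum_{p\in\Pi(T_i)}\lambda_{i,p}\,p,\qquad\lambda_{i,p}\in\mathbb N,$$

where $T_i$ has at most $s_0$ nodes. The entries of $\mathrm{val}(T_i)$ and of each $p$ have absolute value at most $s_0M$. In particular, $|\Pi(T_i)|\le(2s_0M+1)^d$.

Each arithmetic atom of the test compares an affine form with zero. Record whether that form is at most $-1$, zero, or at least 1 at the given vectors. Any vectors that meet the recorded constraints satisfy the test. Substituting the expressions above and adding slack variables gives a solvable system of linear equations over $\mathbb N$. Its number $m$ of equations is polynomial. Its number $t$ of unknowns is exponential, as is a bound $a$ on the absolute values of its coefficients and right-hand sides.

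By Papadimitriou's theorem [17], such a system has a solution with all entries at most $t(ma)^{2m+1}$. This number is exponential because $m$ is polynomial. Inserting pumps into the trees $T_i$ with these multiplicities gives the required trees. All the bounds used are explicit and independent of $k$. ∎

### 5.3 Checking Unrealizability

The following nondeterministic procedure guesses an output vector without storing a term.

**Algorithm 1: Gen$(X,k)$.**

- *If $X$ is Boolean:* Fail if $k=0$. Otherwise guess a production $X\to\theta(X_1,\dots,X_r)$, call Gen$(X_i,k-1)$ for each $i$, and return the result of applying $\theta$ coordinatewise.
- *If $X$ is an integer nonterminal:* Start with the multiset $W=\{X^{\mathbf 1}\}$ and the vector $v=0$. While $W$ is nonempty:
  1. Remove any symbol $Y^w$ from $W$, and guess a production of $Y$.
  2. If the production has a guard $B$, let $\beta=$ Gen$(B,k)$.
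  3. Apply the corresponding rule of $H_k$, adding its children to $W$ or its leaf vector to $v$.
  4. Fail if $|W|>2\log_2s+1$ or if this loop has applied more than $s$ rules.

  When $W$ is empty, return $v$.

**Lemma 5.4.** *Gen$(X,k)$ returns only vectors of $O_k(X)$. For Boolean $X$, it can return every such vector. For integer $X$, it can return the value of every $H_k$-tree with root $X^{\mathbf 1}$ and at most $s$ nodes.*

*Proof.* The first claim follows from Lemma 5.1 by induction on the calls. We prove the others by induction on $k$, treating Boolean nonterminals first.

For Boolean $X$, the set $O_0(X)$ is empty. For $k>0$, consider the top production of a term of Boolean depth at most $k$. By Lemma 5.3, we may replace its integer arguments by values of $H_{k-1}$-trees with at most $s$ nodes, without changing the result. By induction, the recursive calls can return all the arguments.

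For integer $X$, every vector in $O_k(B)$ is available by the Boolean case. Expand the given tree depth first, leaving the largest child of each node until last. While any other child is processed, at most two of its siblings wait, and its subtree has at most half the size of its parent's. Hence $|W|\le2\log_2s+1$ throughout. ∎

**Theorem 5.5.** *Realizability of CLIA instances is in PSPACE.*

*Proof.* Run Gen$(S,2|N_{\mathbb B}|d)$ and accept if the result satisfies $\psi^E$. By Lemmas 4.2, 5.3, and 5.4, an accepting run exists iff the instance is realizable.

The recursion has depth $O(1+|N_{\mathbb B}|d)$. Each call stores a counter up to $s+1$, $O(\log s)$ symbols, and polynomially many vectors with entries of magnitude $O(sM)$. The procedure thus uses polynomial space, and Savitch's theorem [19] makes it deterministic. ∎

The exact abstractions of [11] also have singly exponential representations.

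**Corollary 5.6.** *For each integer nonterminal $X$, the set $O(X)$ is a union of exponentially many linear sets, each with a description of polynomial length.*

*Proof.* By Lemmas 4.2, 5.1, and 5.2, $O(X)$ is a union of linear sets whose bases and periods have entries bounded by $a=s_0M$. Eisenbrand and Shmonin [7] show that a nonnegative integer combination of such periods is also a nonnegative integer combination of at most $2d\log_2(4da)$ of them. Only exponentially many linear sets have that few periods and entries that small. ∎

## 6 Proving Hardness for a Fixed Grammar

In this section, we reduce from the PSPACE-complete problem [21] of deciding a formula

$$\Phi=\exists z_1\forall z_2\cdots\exists z_{2n-1}\forall z_{2n}.\;K_1\wedge\dots\wedge K_m,\qquad n,m\ge1 .$$

A clause $K_j$ is a set of literals. The literal $(i,v)$ is true when $z_i=v$.

A fixed grammar cannot mention the clauses, nor require two guards to use the same arbitrary constant. Instead, we encode a graph in the *ratios* between example inputs. Each guard will link a positive input $p$ with a negative input $-rp$, where $r$ comes from a fixed finite set.

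### 6.1 The Grammar

Let $\pi_0=2$, $\pi_1=3$, and $r_v=25/\pi_v^2$. Let $R=\{2,3,5,7,r_0,r_1\}$. The first four ratios are *free*, and $r_0,r_1$ are *choice* ratios. For $r=\mu/\nu\in R\cup\{1\}$ in lowest terms, let $h_r$ be the term $\mathrm{ite}(x<0,\,-\nu x,\,\mu x)$. We use the abbreviations

$$\begin{aligned}\mathrm{Move}_r(Y)&=\mathrm{ite}\big(W_r,\ \mathrm{ite}(x<0,-x,0),\ Y\big),\\ \mathrm{Copy}(Y)&=\mathrm{ite}\big(W_1,\ \mathrm{ite}(x<0,1,x),\ Y\big),\\ \mathrm{Free}(Y)&=\mathrm{Move}_2(Y)\mid \mathrm{Move}_3(Y)\mid \mathrm{Move}_5(Y)\mid \mathrm{Move}_7(Y)\mid \mathrm{Copy}(Y).\end{aligned}$$

The grammar $G_*$ is

$$\begin{aligned}\mathit{Start}&::=\mathit{Ex}+\mathit{Pad}\\ \mathit{Ex}&::=\mathrm{ite}(x<0,0,1)\mid\mathrm{Free}(\mathit{Ex})\mid\mathrm{Move}_{r_0}(\mathit{All})\mid\mathrm{Move}_{r_1}(\mathit{All})\\ \mathit{All}&::=\mathrm{Free}(\mathit{All})\mid\mathrm{Move}_{r_0}(\mathit{Ex})+\mathrm{Move}_{r_1}(\mathit{Ex})\\ W_r&::=(C<h_r)\wedge(h_r<C)\\ \mathit{Pad}&::=0\mid\mathit{Pad}+\mathrm{ite}\big((C-C<x)\wedge(x<C-C),\,1,\,0\big)\\ C&::=1\mid C+C .\end{aligned}$$

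On distinct inputs, $\mathit{Pad}$ produces exactly the nonnegative vectors. A list of input-output pairs is therefore realizable iff some term of $\mathit{Ex}$ is *at most* the required output on every example. We call the required outputs *budgets*.

A term derived from $W_r$ is a *window*. It *catches* the inputs on which it is true. If its constants are $c,c'\ge1$, it catches $p>0$ iff $c<\mu p<c'$, and it catches $-p<0$ iff $c<\nu p<c'$. This gives three facts.

- **(W1)** A window never catches 0, and the negative integers it catches form an interval.
- **(W2)** If $p$ and $rp$ are positive integers, a window of ratio $r$ catches $p$ iff it catches $-rp$.
- **(W3)** If in addition $p\ge2$, some window of ratio $r$ catches exactly $p$ and $-rp$.

We view a term of $\mathit{Ex}$ as a tree made of unary *steps* (Moves and Copies), binary *splits* (the sum in $\mathit{All}$), and *leaves* $\mathrm{ite}(x<0,0,1)$. An input is *alive* at a node if no step strictly above the node catches it. The output on $x$ is the sum of the following nonnegative charges over the nodes at which $x$ is alive:

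| Node | $x>0$ | $x=0$ | $x<0$ |
|---|---|---|---|
| Move that catches $x$ | 0 | never caught | $-x$ |
| Copy that catches $x$ | $x$ | never caught | 1 |
| Leaf | 1 | 1 | 0 |

### 6.2 The Examples

For $0\le a\le4n$ and $0\le b\le2m$, let

$$P(a,b)=36\cdot2^n\cdot5^{4n-a}\cdot7^{2m-b}.$$

The set $V$ of *points* consists of the following numbers, where $v$ ranges over $\{0,1\}$:

- *tokens* $t_i=P(2i,0)$, for $0\le i\le2n$;
- *row points* $P(a,2j)$, for $0\le a\le4n$ and $1\le j\le m$;
- *column points* $\pi_v^2P(2i,b)$, for $1\le i\le2n$ and $0\le b\le2m$;
- *connectors* $\pi_vP(2i,2j)$, for $1\le i\le2n$, whenever $j=0$ or $(i,v)\in K_j$.

The *literal point* of $(i,v)$ is $\ell_{i,v}=\pi_v^2t_i$. The *goals* are $t_{2n}$ and the points $P(4n,2j)$ for $1\le j\le m$.

Draw an edge $p\to rp$ whenever $r\in R$ and both numbers lie in $V$. By unique factorization, the edges are exactly these:

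| Source | Free edges to | Choice edge to |
|---|---|---|
| $t_i$ | $2t_i$ and $3t_i$, if $i\ge1$ | none |
| $P(a,2j)$, $j\ge1$ | $P(a-1,2j)$, if $a\ge1$; $\pi_vP(a,2j)$, if $a=2i$ and $(i,v)\in K_j$ | none |
| $\pi_vP(2i,2j)$ | $\pi_v^2P(2i,2j)$ | none |
| $\pi_v^2P(2i,b)$ | $\pi_v^2P(2i,b-1)$, if $b\ge1$ | $P(2i-2,b)$, with ratio $r_v$, if $b$ is even |

Two properties can be read from the table.

- **(G1)** For $i\ge1$, the edges from $t_i$ lead to the connectors $\pi_vt_i$. The only edge from $\pi_vt_i$ leads to $\ell_{i,v}$. The only edge from $\ell_{i,v}$ has ratio $r_v$ and leads to $t_{i-1}$.
- **(G2)** For $j\ge1$, a path of free edges leads from $P(4n,2j)$ to $\ell_{i,v}$ iff $(i,v)\in K_j$. No free edge enters $t_0$.

A *blocker* is a number $-u$ such that $u\notin V$ and $u$ equals $p-1$, $p+1$, or $rp$ for some $p\in V$ and $r\in R$. Every point is a multiple of 36. Hence all blockers are integers, and $-p\pm1$ are blockers for every $p\in V$.

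The examples $E_\Phi$ are:

| Input | Budget |
|---|---|
| a goal or a blocker | 0 |
| $p\in V\setminus\{t_0\}$, not a goal | $2^n$ |
| $-p$, for $p\in V\setminus\{t_0\}$ | $2^n$ |
| 0 | $2^n$ |

There are $O(nm)$ examples, each with $O(n+m)$ bits, and they can be computed in polynomial time. Neither $t_0$ nor $-t_0$ is an example.

### 6.3 Correctness of the Reduction

On a root-to-leaf branch, the first step that catches a point $p\ne t_0$ is said to *clear* $p$. We regard $t_0$ as cleared from the start.

**Lemma 6.1.** *If $\Phi$ is true, some term of $\mathit{Ex}$ meets all budgets.*

*Proof.* Suppose that $p\to rp$ is an edge, $p$ is not yet cleared, and $rp$ is cleared. To *process* $p$, use a $\mathrm{Move}_r$ that catches exactly $p$ and $-rp$, followed by a Copy that catches exactly $p$ and $-p$. These windows exist by (W3). If all earlier points were cleared in this way, then $-rp$ has already been caught or is not an example. The only nonzero charge to an example is then 1, paid by $-p$.

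Fix a winning strategy for the existential player. For $i=1,\dots,2n$, process $\ell_{i,v_i}$, then $\pi_{v_i}t_i$, then $t_i$. For odd $i$, the strategy gives $v_i$. For even $i$, the two sides of a split use $v_i=0$ and $v_i=1$.

On each branch, every clause $K_j$ now contains a literal whose point is cleared. Take the path given by (G2) and process its uncleared points in reverse order, ending at $P(4n,2j)$. After doing so for all clauses, end the branch with a leaf.

The term has $2^n$ branches, and each example pays at most 1 on each branch. Goals are cleared by Moves on every branch, and blockers are never caught, so neither pays anything. ∎

**Lemma 6.2.** *Suppose that a term of $\mathit{Ex}$ meets all budgets, and that a step clears $p$ on some branch. Then the step is a $\mathrm{Move}_r$, the number $rp$ is a point cleared earlier on that branch, and the step catches no point other than $p$.*

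*Proof.* Every point exceeds $2^n$. The charges and budgets therefore imply three rules:

1. No Copy catches a positive example that is alive.
2. No Move catches a negative example that is alive.
3. No step catches a blocker, since the first one to do so would charge it at least 1.

By rule 1, the step is a $\mathrm{Move}_r$. By (W2), it catches $-rp$, so $rp\in V$ by rule 3. If $rp=t_0$, this point is cleared by convention. Otherwise $-rp$ is an example. By rule 2, it was first caught by an earlier Copy. That Copy also catches $rp$, which by rule 1 had already been cleared.

Finally, the step does not catch the blockers $-rp\pm1$. By (W1), $-rp$ is the only negative integer it catches. By (W2), $p$ is the only point it catches. ∎

**Lemma 6.3.** *If some term of $\mathit{Ex}$ meets all budgets, then $\Phi$ is true.*

*Proof.* A goal that is alive at a leaf would pay 1, so every branch clears every goal. Fix a branch, and apply Lemma 6.2 and (G1) repeatedly, starting from $t_{2n}$. We obtain bits $v_1,\dots,v_{2n}$ such that the branch clears $\ell_{1,v_1},\dots,\ell_{2n,v_{2n}}$ in this order, by Moves of ratios $r_{v_1},\dots,r_{v_{2n}}$.

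In $G_*$, a branch with $k$ splits has exactly $2k$ choice Moves. Thus every branch has at least $n$ splits. The output on input 0 is the number of leaves, so there are at most $2^n$ leaves. It follows that every branch has exactly $n$ splits and $2n$ choice Moves. The $i$-th choice Move clears $\ell_{i,v_i}$ and, by Lemma 6.2, no other point.

The bit $v_{2i}$ is the direction taken at the $i$-th split. The bit $v_{2i-1}$ is fixed by a Move above that split, so it depends only on the earlier directions. The term therefore defines a strategy for the existential player, with one branch for each play.

Fix a branch and a clause $K_j$. Starting from the goal $P(4n,2j)$, follow the edges given by Lemma 6.2 for as long as the current point was cleared by a Move of free ratio. Each edge leads to a point cleared earlier, and by (G2) none leads to $t_0$. The path thus ends at a point cleared by a choice Move, that is, at some $\ell_{i,v_i}$. By (G2), $(i,v_i)\in K_j$. Every play satisfies every clause, so the strategy wins. ∎

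Lemmas 6.1 and 6.3 and Theorem 5.5 give the main result.

**Theorem 6.4.** *Realizability of CLIA instances is PSPACE-complete. It remains so for the fixed one-variable grammar $G_*$, with the specification given as a list of input-output pairs in binary.*

The specification can be fixed as well: add an input $y$ that the grammar ignores, and require $f(x,y)=y$. Only the example set then varies, as it does during counterexample-guided synthesis.

Terms of $G_*$ have at most two comparisons on any path, so SolveMutual reaches its fixed point on $G_*$ by round 2. Of the two exponentials in the analysis of [11], the number of rounds is therefore avoidable, while the hardness is already present in a constant number of rounds.

## 7 Extending the Operator Set

In this section, we consider two operators that CLIA expresses by repeating a subterm. A regular tree grammar cannot force two arbitrary subterms to be equal, so making these operators primitive changes the problem.

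### 7.1 Three-Way Branches

Let $\mathrm{Case}(t;a,b,c)$ equal $a$, $b$, or $c$ according to whether $t$ is negative, zero, or positive.

**Theorem 7.1.** *Realizability is EXPTIME-complete for instances over CLIA extended with Case, when the grammar and the input variables are part of the instance.*

*Proof. Upper bound.* Replace the first argument $X$ of each Case by a new nonterminal with the single production $\mathrm{sign}(X)$. Treat these nonterminals like Boolean ones, including in the definition of $O_k$, but with outputs in $\{-1,0,1\}^d$. A Case production gives rules of $H_k$ with three children, whose masks partition that of the parent. Lemmas 5.1–5.4 hold with the same proofs.

The tables $O_k(B)$ for the Boolean and sign nonterminals determine the tables for $k+1$. They grow with $k$ and have at most $|N|3^d$ entries in total, so they stabilize after at most that many stages. Given the tables for $k$, run the integer case of Gen with table lookups in place of recursive calls. It has exponentially many configurations, so graph search lists its possible results in exponential time. Trying all tuples of arguments gives the tables for $k+1$. Once the tables are stable, the same search and Lemma 5.3 decide $\psi^E$.

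*Lower bound.* It is EXPTIME-hard to decide whether a given alternating machine, confined to a given binary tape of length $L$, accepts [5]. We may assume that existential states read, write, and move, and that universal states branch to two states without changing the tape or head. We may also assume that the machine accepts by entering a state $\mathit{acc}$ with tape $0^L$.

Use $2L$ examples $(j,c)$, for $1\le j\le L$ and $c\in\{0,1\}$. The *code* of a tape $\tau$ is the vector with entry $[\tau_j=c]$ at $(j,c)$, where brackets denote a truth value. Any vector needed below is supplied by a fresh input variable. There is a nonterminal $X_{p,h}$ for each state $p$ and head position $h$, with these productions.

- $X_{\mathit{acc},h}$ produces the code of $0^L$.
- A transition from $(p,h)$ to $(p',h')$ that reads $a$ and writes $a'$ gives
$$X_{p,h}\to\mathrm{Case}(X_{p',h'};-1,u_0,u_1).$$
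Here $u_e(j,c)=e$ for $j\ne h$. The entry $u_e(h,c)$ is $[c=a]$ if $e=[c=a']$, and $-1$ otherwise.
- A universal state $p$ with successors $p_1,p_2$ gives
$$X_{p,h}\to\mathrm{Case}(X_{p_1,h};-3,0,2)+\mathrm{Case}(X_{p_2,h};-3,0,-1).$$

In both recursive productions, a negative entry in the output of a nonterminal causes a negative entry in the result.

Applied to the code of $\tau'$, the first recursive production gives a nonnegative vector iff $\tau'_h=a'$. That vector is then the code of $\tau'$ with cell $h$ changed to $a$.

The second sends the pairs of entries $(0,0)$, $(1,1)$, and $(0,1)$ to $0$, $1$, and $-1$. Two different codes always contain a pair $(0,1)$. Applied to two codes, this production therefore gives a nonnegative vector iff they are equal, and it then returns that code.

By induction, the nonnegative vectors of $O(X_{p,h})$ are exactly the codes of the tapes from which the machine accepts in state $p$ at position $h$. Take the nonterminal of the initial state and position as the start symbol, and require the code of the input tape as output. ∎

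Applied to a deterministic machine that accepts after $2^{\Omega(L)}$ steps, this construction gives $O(L)$ nonterminals and $2L$ examples, and every solution has $2^{\Omega(L)}$ nested sign tests. So the linear bound of Lemma 4.2 becomes exponential once a test has three outcomes.

### 7.2 Maximum

**Proposition 7.2.** *Realizability is undecidable for grammars over constants, variables, $+$, $-$, and $\max$, with four input-output examples.*

*Proof.* It is undecidable whether a two-counter machine, started with empty counters, halts with empty counters [16]. Choose four variables whose output vectors are the unit vectors $e_1,\dots,e_4$. Encode counter values by $(c_1,-c_1,c_2,-c_2)$, and let $a_i=e_{2i-1}-e_{2i}$. For $I\subseteq\{1,2,3,4\}$, let $Z_I$ generate all integer vectors that vanish on $I$.

Use one nonterminal $Y_p$ for each state $p$, with $Y_p\to0$ for the initial state. A transition from $p$ to $p'$ gives

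- $Y_{p'}\to Y_p+a_i$, if it increments counter $i$;
- $Y_{p'}\to\max(Y_p-a_i,\,Z_{\{2i-1\}})$, if it decrements counter $i$;
- $Y_{p'}\to\max(Y_p,\,Z_{\{2i-1,2i\}})$, if it tests counter $i$ for zero.

Start from the nonterminal of the halting state and require the output vector 0.

Adding $\pm a_i$ preserves the sum of the four entries, and any max that changes its first argument increases that sum. In a solution, therefore, no max changes its first argument. A vector of $Z_I$ with this effect exists iff the first argument is nonnegative on $I$. This condition says exactly that the decrement or zero test is legal. Hence a solution exists iff the machine halts with empty counters. ∎

## 8 Related Work

*Unrealizability in SyGuS.* Caulfield et al. [4] prove undecidability of SyGuS over several theories, and EXPTIME-completeness for a fragment with uninterpreted functions. Kim [12] locates general synthesis problems in the arithmetical hierarchy. Hu et al. [10] reduce unrealizability over examples to program reachability. The closest work is [11], from which we take the problem, the algorithm SolveMutual, and the idea of indexing nonterminals by masks. It proves decidability but gives no complexity classification. Our results concern worst cases, and we have not implemented Algorithm 1.

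*Fitting one term to many examples.* Krogmeier and Madhusudan [15] use tree automata to learn finite-variable formulas from a grammar, and prove EXPTIME-completeness for a fixed number of variables. Kozik [14] constructs a finite algebra whose subpower membership problem is EXPTIME-complete. Theorem 7.1 follows the usual method for such results, the simulation of an alternating machine.

A gap between two and three values is known for semigroups. Subpower membership is in P for the full transformation semigroup on two points, and PSPACE-complete on three [3, 20]. Linear algebra over $\mathbb F_2$ is also a familiar tool for automata intersection problems [2]. Lemma 4.1 is in the same spirit. It shortens a product using only deletions of designated factors, which is what preserves membership in a grammar, and it gives the exact threshold.

*Parikh images.* The decomposition into a base tree and pumps goes back to Parikh [18], and Kopczyński and To [13] study the size of the resulting semi-linear sets. Reordering a derivation to keep few nonterminals pending is also standard [8]. The additional observation in §5 is that the masked system has exponentially many symbols but only polynomially many on each path.

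*Counter simulations.* Proposition 7.2 uses the standard device of allowing faulty steps and detecting them at the end through a conserved quantity, as in work on reset nets [6]. Related reachability problems for max-plus matrices are known to be undecidable [9].
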